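# Channel transport sets an exact worst-case limit on the precision of local synaptic regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neuron can tune the ion channel density of each dendritic compartment by degrading mRNA in feedback from the local density. In the model of Aljaberi, Bellotti, O'Leary and Forni, the stability theorem for global homeostasis allows channels to move between compartments, while the one for local regulation keeps them fixed. We determine how far the second theorem extends to moving channels. Suppose that every compartment adapts, translation rates equal one, and the equilibrium densities lie in $[a,b]$. If adaptation is fast and unsaturated, global feedback is weak, and all tracking errors are at least $(b-a)^2/(2(a+b))$, then the equilibrium is locally exponentially stable for every morphology and all transport rates. For each smaller positive error we construct a neuron that no control of somatic synthesis can stabilize, however fast the adaptation. Among smooth sensors of the local density with positive slope, only the logarithm escapes such a limit.

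## 1. Introduction

The ion channels and receptors of a dendrite are constantly degraded and replaced. Their mRNA is transcribed at the soma, at a rate that responds to the average electrical activity of the cell (Turrigiano, 2008; O'Leary et al., 2014). It is then carried into the dendrites and translated. The resulting proteins also move, so a channel may act far from where it was made (Bressloff, 2009; Fonkeu et al., 2019).

Transport lags restrict the gain of the somatic feedback (Aljaberi et al., 2019). Aljaberi et al. (2021) combined this *global* feedback with a *local* one, in which each compartment adjusts its mRNA degradation to track its own set point. Their Theorem 1 gives stability of the global loop at low gain, and they observe that it survives channel transport. Their Theorem 2 adds fast local adaptation of arbitrary gain, but is stated only for immobile channels. They leave network topology and heterogeneous set points for future study. This raises two questions:

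(i) does fast local adaptation remain stable when channels move?

(ii) if not, how precisely can unequal set points be tracked without knowledge of the transport network?

The closest stability results are based on passivity. Arcak and Sontag (2007) and Jovanović et al. (2007) show that a separable convex Lyapunov function survives diffusive coupling. They require symmetric exchange and an equilibrium shared by all compartments, and a dendrite with directed transport and unequal set points has neither. In the other direction, differential flow can destabilize autocatalytic reactions (Rovinsky and Menzinger, 1992), and heterogeneity can destabilize two-patch predator–prey models (Poggiale et al., 2008). We know of no exact threshold for this feedback over all transport networks.

We first prove local stability for every morphology, given fast unsaturated adaptation and weak global feedback, when the tracking errors are at least an explicit function of the contrast in the channel profile (Theorem 1). Our main result is that this function cannot be lowered: for each smaller error there is a neuron that no somatic controller can stabilize (Theorem 2). At high local gain, two compartments and an arbitrarily small contrast already give a negative answer to (i) (Proposition 3). Finally, when all compartments adapt and translate at the same rate, the limit disappears under logarithmic sensing (Theorem 4) or purely diffusive channel transport (Proposition 5).

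Section 2 recalls the model. Section 3 establishes the precision limit, and Section 4 describes how to avoid it. Section 5 concludes, and all proofs are collected in Section 6.

## 2. Trafficking with mobile channels

### 2.1 Transport and feedback

We use the model of Aljaberi et al. (2021), including the channel transport term mentioned after their Theorem 1. There are $n$ compartments, the first being the soma. Compartment $i$ has mRNA concentration $m_i$, channel concentration $g_i$ and mRNA degradation rate $\omega_i$. The concentrations obey

$$\dot m=(L-\operatorname{diag}\{\omega_i\})\,m+Bu, \tag{1}$$

$$\dot g=(W-\operatorname{diag}\{\omega^g_i\})\,g+\operatorname{diag}\{s_i\}\,m. \tag{2}$$

Here $u$ is the synthesis rate, $B=(1,0,\dots,0)^T$, $s_i>0$ are translation rates, and $\omega_i^g>0$ are channel degradation rates.

Both $L$ and $W$ are *transport matrices*: the entry $(i,j)$, $i\ne j$, is the nonnegative rate of transport from $j$ to $i$, and every column sums to zero. Immobile channels correspond to $W=0$.

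The global controller is the leaky integrator

$$\dot u=k_G\big([Ca^{2+}]_{\rm target}-\psi(c^Tg)\big)-\gamma_Gu, \tag{3}$$

where $c\ge0$ and the calcium readout $\psi$ is smooth and positive on $[0,\infty)$. The compartments in an index set $\mathbb I$ adapt according to

$$\epsilon\,\dot\omega_i=-\gamma_L\omega_i+k_L(g_i-\bar g_i)+\phi(\omega_i),\qquad i\in\mathbb I. \tag{4}$$

In the other compartments $\omega_i$ is a positive constant. The parameters $k_G,\gamma_G,k_L,\gamma_L,\epsilon$ are positive, and we write $k=k_L/\gamma_L$. The barrier $\phi$ keeps the rates away from zero and vanishes above a threshold $\underline\omega>0$.

*Standing Assumption.* We consider equilibria with $m^*,g^*,u^*>0$ at which adaptation is unsaturated, that is, $\omega_i^*>\underline\omega$ for $i\in\mathbb I$. All our examples have this property.

Equilibria do not depend on $\epsilon$, and they depend on $k_G$ and $\gamma_G$ only through their ratio. We hold this ratio fixed when we let $k_G$ become small. If $\gamma_G$ were held fixed instead, $u^*$ would tend to zero, and positive set points would eventually violate the Standing Assumption.

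### 2.2 Levels and errors

At an equilibrium, define the *level* and the *error* of compartment $i$ by

$$\ell_i=\begin{cases}g_i^*/s_i,& i\in\mathbb I,\\ 0,& i\notin\mathbb I,\end{cases}\qquad\qquad e_i=\frac{\omega_i^*}{k s_i}. \tag{5}$$

For $i\in\mathbb I$, (4) gives $e_i=(g_i^*-\bar g_i)/s_i$. In an adaptive compartment with $s_i=1$, the level is therefore the channel concentration and the error is its distance from the set point.

The strength of the global feedback is measured by

$$\Gamma=\frac{k_G}{\gamma_G}\,|\psi'(c^Tg^*)|.$$

## 3. Precision of local regulation

### 3.1 Stability for every morphology

For $0\le a\le b$ with $b>0$, let

$$E(a,b)=\frac{(b-a)^2}{2(a+b)}. \tag{6}$$

**Theorem 1.** *Let $L$ and $W$ be any transport matrices. Suppose that an equilibrium of (1)–(4) satisfies $a\le\ell_i\le b$ and $e_i\ge E(a,b)$ for all $i$, and that*

$$\Gamma^2\sum_i\frac{c_i^2g_i^*}{\omega_i^g}<\frac{a+b}{2}\,k\,u^*. \tag{7}$$

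*Then the equilibrium is locally exponentially stable for all sufficiently small $\epsilon$.*

The hypotheses can be checked from the equilibrium and the reaction rates, without knowing $L$ or $W$. Only the admissible range of $\epsilon$ may depend on them. For $a<b$, the condition on the errors is a bound on the local gain:

$$\frac{k_L}{\gamma_L}\le\frac{2(a+b)}{(b-a)^2}\,\min_i\omega_i^*.$$

### 3.2 Limitation of distributed adaptation

We say that an equilibrium *cannot be stabilized from the soma* if $(m^*,g^*,\omega^*)$ has a neighborhood $U$ with the following property. There are initial states arbitrarily close to $(m^*,g^*,\omega^*)$ from which the solution of (1), (2), (4) leaves $U$ for every locally integrable input $u(\cdot)$. Such an equilibrium is unstable under (3) and under any controller that might replace it.

**Theorem 2.** *Let $0\le a<b$ and $0<e<E(a,b)$. Fix any $\bar\epsilon>0$ and any $k_L,\gamma_L$ with $ke>\underline\omega$. There is a neuron, made of a soma and two identical unbranched dendrites, with an equilibrium such that:*

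1. *$s_i=1$ for all $i$, the rates $\omega_i^g$ are all equal, and both species move at positive rates in both directions along every edge;*
2. *$e_i=e$ and $\ell_i\in\{a,b\}$ for all $i$, with a single step from $b$ to $a$ along each dendrite;*
3. *for every $0<\epsilon\le\bar\epsilon$, the equilibrium cannot be stabilized from the soma.*

The example can be made to satisfy (7). Take a calcium target above $\psi(0)$, take $c$ small, and set

$$\frac{k_G}{\gamma_G}=\frac{u^*}{[Ca^{2+}]_{\rm target}-\psi(c^Tg^*)}.$$

Then $\Gamma$ stays bounded as $c\to0$, so the left side of (7) tends to zero. Hence $E(a,b)$ is the smallest constant for which Theorem 1 holds. Some values are listed below.

| contrast $b/a$ | 1 | 1.1 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|
| threshold $E/a$ | 0 | 1/420 | 1/20 | 1/6 | 1/2 |

When $a>0$, every compartment of the example adapts. Its set points are positive if $e<a$, which is automatic for $b\le(2+\sqrt5)a$. When $a=0$, the concentration equals $b$ everywhere and the distal compartments do not adapt. The threshold is then $b/2$, so partial adaptation limits precision even for a flat profile.

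The instability has a simple mechanism. In the example, mRNA drifts outward and channels drift inward. A surplus of distal channels reaches the proximal section after a delay and triggers the degradation of passing mRNA. This starves the distal section, which sends back a deficit. The proximal section multiplies relative perturbations by about $-r$, and the distal section by about $p\le1$, where

$$r^2+r=\frac be,\qquad \frac1{p^2}-\frac1p=\frac ae. \tag{8}$$

The round-trip gain $rp$ exceeds one exactly when $e<E(a,b)$.

This construction uses many compartments. At high local gain, two are enough.

**Proposition 3.** *For every $0<a<b$ there are a gain $k$ and a neuron with two adaptive compartments, $s_1=s_2=1$, $\omega_1^g=\omega_2^g$ and positive set points, whose equilibrium $g^*=(b,a)^T$ is unstable for all sufficiently small $k_G$ and $\epsilon$.*

*Remark.* The proof of Theorem 2 in Aljaberi et al. (2021) treats the adaptive rates as exogenous signals and shows that the resulting widened system contracts. For small $k_G$ that property holds for every $W$, since the matrices acting on $m$ in (1) and on $g$ in (2) both contract the 1-norm. Our examples are unstable even with constant $u$. Contraction of the widened system is therefore not sufficient by itself, and the dependence of $\omega$ on $g$ has to enter the argument. Proposition 5 supplies such an argument when all compartments adapt.

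## 4. Sensors and transport without a precision limit

Aljaberi et al. (2021) suggest that a compartment may sense a monotone function of $g_i$, such as a local calcium concentration, with no qualitative change in behavior. With mobile channels the shape of this function matters.

Let $f$ be continuously differentiable, with $f'>0$, on an open interval $J\subset(0,\infty)$. Replace $g_i-\bar g_i$ in (4) by $f(g_i)-f(\bar g_i)$, where $g_i^*,\bar g_i\in J$.

**Theorem 4.** *Suppose that $s_i=1$ and that every compartment adapts through the sensor $f$.*

*(a) If $f(g)=f_0+f_1\ln g$, then every equilibrium satisfying (7) with $a=b=f_1$ is locally exponentially stable for all sufficiently small $\epsilon$, whatever the errors and transport matrices.*

*(b) For any other $f$ there is $e_0>0$ with the following property. Given $0<e<e_0$, $k>\underline\omega/e$ and $\bar\epsilon>0$, some neuron has an equilibrium with $f(g_i^*)-f(\bar g_i)=e$ for all $i$ that cannot be stabilized from the soma for any $0<\epsilon\le\bar\epsilon$.*

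In particular, Hill and Michaelis–Menten sensors have a precision limit. The original linear sensor avoids the limit if channel transport is suitably restricted. Write $s=(s_1,\dots,s_n)^T$.

**Proposition 5.** *Suppose that every compartment adapts through (4) and that $(Ws)_i\le\omega_i^gs_i$ for all $i$. Then every equilibrium with*

$$\Gamma^2\sum_i \frac{c_i^2s_i}{\omega_i^g}<ku^*$$

*is locally exponentially stable for all sufficiently small $\epsilon$.*

This covers immobile channels. It also covers diffusion ($W=W^T$) of any speed when translation rates are equal, since then $Ws=0$.

## 5. Conclusions

Once channels can move, timescale separation and weak global feedback no longer guarantee that local regulation is stable. In that regime, the smallest error that guarantees local stability on every transport network is $E(a,b)$, and no somatic controller improves on it. For a fully adaptive neuron with equal translation rates, logarithmic sensing removes the limit.

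These are worst-case statements. The example that approaches the threshold has many compartments and widely separated transport rates, so a particular neuron may tolerate much smaller errors. The threshold for a fixed tree with bounded rates, and the nature of the attractor beyond it, remain to be determined.

## 6. Proofs

We use the quadratic case of the relative entropy identity for positive linear systems (Michel et al., 2005). Let $T$ be a transport matrix, $\eta$ a positive vector and $\xi\in\mathbb C^n$. Expanding $\sum_{i,j}T_{ij}\eta_j|\xi_i-\xi_j|^2\ge0$ and using $\sum_iT_{ij}=0$ gives

$$2\operatorname{Re}\sum_{i,j}\overline{\xi_i}\,T_{ij}\,\eta_j\xi_j\le\sum_i(T\eta)_i|\xi_i|^2. \tag{9}$$

### Theorem 1

**Part 1: the reduced linearization.** The barrier vanishes near the equilibrium. With the adaptive rates ordered last, the Jacobian has the form

$$\begin{pmatrix}A_{11}&A_{12}\\A_{21}/\epsilon&A_{22}/\epsilon\end{pmatrix},\qquad A_{22}=-\gamma_LI.$$

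Such a matrix is Hurwitz for small $\epsilon$ if $A_{22}$ and the reduced matrix $A_{11}-A_{12}A_{22}^{-1}A_{21}$ are Hurwitz (Kokotović et al., 1986, Chapter 2). The reduced matrix is obtained by setting $\delta\omega_i=k\,\delta g_i$ for $i\in\mathbb I$.

Suppose that it has an eigenvector $(\delta m,\delta g,\delta u)$ whose eigenvalue satisfies $\operatorname{Re}\lambda\ge0$. Write $\delta m_i=m_i^*x_i$ and $\delta g_i=g_i^*y_i$. Then $\delta\omega_i=ks_i\ell_iy_i$ for every $i$, and

$$\begin{aligned}
\lambda\,\delta m_i&=(L\,\delta m)_i-\omega_i^*\delta m_i-ks_im_i^*\ell_iy_i+B_i\,\delta u,\\
\lambda\,\delta g_i&=(W\delta g)_i-\omega_i^g\delta g_i+s_im_i^*x_i,\\
(\lambda+\gamma_G)\,\delta u&=-k_G\psi'(c^Tg^*)\,c^T\delta g.
\end{aligned} \tag{10}$$

The last equation gives $|\delta u|\le\Gamma|c^T\delta g|$.

**Part 2: dissipation.** At equilibrium,

$$(Lm^*)_i=\omega_i^*m_i^*-B_iu^*,\qquad (Wg^*)_i=\omega_i^gg_i^*-s_im_i^*.$$

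Multiply the first equation of (10) by $2\overline{x_i}$, sum over $i$, and take real parts. Apply (9) with $\eta=m^*$, and use $\omega_i^*=ks_ie_i$ together with $2\operatorname{Re}(\overline{x_1}\delta u)-u^*|x_1|^2\le|\delta u|^2/u^*$. Since $\operatorname{Re}\lambda\ge0$, we obtain

$$0\le\frac{|\delta u|^2}{u^*}-k\sum_is_im_i^*\Big(e_i|x_i|^2+2\ell_i\operatorname{Re}(\overline{x_i}y_i)\Big). \tag{11}$$

In the same way, the second equation with the multiplier $2\overline{y_i}$ and $\eta=g^*$ gives

$$0\le-\sum_i\omega_i^gg_i^*|y_i|^2-\sum_is_im_i^*\Big(|y_i|^2-2\operatorname{Re}(\overline{x_i}y_i)\Big). \tag{12}$$

Let $q=(a+b)/2$. Adding $kq$ times (12) to (11) yields

$$kq\sum_i\omega_i^gg_i^*|y_i|^2+k\sum_is_im_i^*Q_i\le\frac{|\delta u|^2}{u^*},$$

where

$$Q_i=e_i|x_i|^2+2(\ell_i-q)\operatorname{Re}(\overline{x_i}y_i)+q|y_i|^2.$$

Each $Q_i$ is nonnegative, because

$$(\ell_i-q)^2\le\frac{(b-a)^2}{4}=qE(a,b)\le qe_i.$$

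By the Cauchy–Schwarz inequality,

$$|\delta u|^2\le\Gamma^2\Big(\sum_i\frac{c_i^2g_i^*}{\omega_i^g}\Big)\sum_i\omega_i^gg_i^*|y_i|^2.$$

Condition (7) now forces $y=0$. Then $\delta u=0$, and the second equation of (10) gives $x=0$. This contradicts the choice of an eigenvector. ∎

### Theorem 2

Put $\kappa_a=a/e$, $\kappa_b=b/e$ and $\omega^*=ke$. We compute the gains of two static blocks, embed the blocks in a dendrite, show that the dendrite is unstable, and finally rule out stabilization.

**Part 1: two static blocks.** Fix $0<h<1$ and consider

$$x_j=x_{j-1}-h\kappa y_j,\qquad y_j=(1-h)y_{j+1}+hx_j,\qquad j=1,\dots,P. \tag{13}$$

*Part 1.a: the proximal block.* Take $\kappa=\kappa_b$ and $x_0=0$, and regard $y_{P+1}$ as the input. If $x_{j-1}=-r_{j-1}y_j$, then

$$x_j=-(r_{j-1}+h\kappa_b)y_j,\qquad \big[1+h(r_{j-1}+h\kappa_b)\big]y_j=(1-h)y_{j+1}.$$

By induction the input determines a unique solution, and $x_j=-r_jy_{j+1}$ with

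$$r_0=0,\qquad r_j=\frac{(1-h)(r_{j-1}+h\kappa_b)}{1+h(r_{j-1}+h\kappa_b)}.$$

This recursion iterates a bounded increasing map of $[0,\infty)$. Hence $r_P$ converges, as $P\to\infty$, to the unique fixed point, which is the positive root of

$$r^2+(1+h\kappa_b)r=(1-h)\kappa_b.$$

*Part 1.b: the distal block.* Take $\kappa=\kappa_a$, replace $h$ by $1$ in the two equations with $j=P$, and regard $x_0$ as the input. Elimination from the last compartment gives a unique solution, and $y_j=p_{P+1-j}\,x_{j-1}$ with

$$p_1=\frac1{1+\kappa_a},\qquad p_{j+1}=\frac{(1-h)p_j+h}{1+h\kappa_a\big((1-h)p_j+h\big)}.$$

This recursion iterates an increasing map of $[0,1]$ into itself. Hence $p_P$ converges to the positive root of

$$(1-h)\kappa_ap^2+(1+h\kappa_a)p=1.$$

*Part 1.c: the round-trip gain.* As $h\to0$, the two roots tend to the solutions of (8):

$$r=\frac{\sqrt{1+4b/e}-1}{2},\qquad \frac1p=\frac{\sqrt{1+4a/e}+1}{2}.$$

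Since $e<E(a,b)<b-a$, squaring twice gives

$$rp>1\iff b-a-e>\sqrt{e^2+4ae}\iff(b-a)^2>2e(a+b).$$

The last inequality is our hypothesis. We can therefore fix $h$ small, and then $P$ large, so that

$$\rho:=r_Pp_P>1.$$

**Part 2: the neuron.** In this proof the soma has index $0$, and the compartments of each dendrite are numbered $1,\dots,N$ outward. Each dendrite has four consecutive sections. The lengths $R$ and $D$ are chosen in Part 3.

| section | stem | proximal block | delay line | distal block |
|---|---|---|---|---|
| compartments | $R$ | $P$ | $D$ | $P$ |
| level $\ell_j$ | $b$ | $b$ | $b$ | $a$ |

The soma has level $b$. Compartments of level $b$ have $g_j^*=g_b:=b$, and those of level $a>0$ have $g_j^*=g_a:=a$. They adapt, with $\bar g_j=g_j^*-e$. If $a=0$, the distal block instead has the constant rate $\omega^*$ and the concentration $g_a:=b$. The argument below uses only that $g_a,g_b>0$.

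Give the $2P$ block compartments, in order, the weights

$$\mu_j^\circ=h,\ \ h(1-h),\ \ \dots,\ \ h(1-h)^{2P-2},\ \ (1-h)^{2P-1}.$$

These sum to one. All other compartments, including the soma, have $\mu_j^\circ=0$. For a parameter $\tau\ge0$, put $\mu_j=\mu_j^\circ+\tau$ and

$$M_j=\sum_{i=j}^N\mu_i,\qquad \theta=\frac{\mu_0+2M_1}{g_b+2\sum_{i=1}^Ng_i^*},\qquad F_j=M_j-\theta\sum_{i=j}^Ng_i^*, \tag{14}$$

with $M_{N+1}=F_{N+1}=0$. For $\tau>0$ set

$$s_j=1,\qquad m_j^*=\tau\mu_j,\qquad\omega_j^g=\tau\theta,\qquad u^*=\tau\omega^*(\mu_0+2M_1).$$

Across the edge between $j-1$ and $j$, prescribe the following equilibrium fluxes.

| | outward | inward |
|---|---|---|
| mRNA | $\tau\omega^*(M_j+\tau)$ | $\tau^2\omega^*$ |
| channels | $\tau^2$ | $\tau(F_j+\tau)$ |

Each transport rate is the flux divided by the equilibrium concentration at its origin. All rates are positive provided $F_1,\dots,F_N>0$, which Part 3 ensures.

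The identities $M_j-M_{j+1}=\mu_j$ and $F_j-F_{j+1}=\mu_j-\theta g_j^*$ balance (1) and (2) in the dendrites. The choices of $u^*$ and $\theta$ balance them at the soma. Equation (4) is balanced because $\omega^*=ke>\underline\omega$. We thus have an equilibrium with properties 1 and 2.

**Part 3: an unstable mode.** Let $A$ be the Jacobian of one dendrite when the soma is held at equilibrium. We seek an eigenvalue $\lambda=\tau z$ with $\operatorname{Re}z>0$. Write

$$\delta m_j=m_j^*x_j,\qquad\delta g_j=g_j^*y_j,\qquad\delta\omega_j=\frac{k\ell_jy_j}{1+\epsilon\tau z/\gamma_L},$$

and let $\kappa_j=\ell_j/e$. The linearization of (4) then holds. Using the equilibrium balances, the remaining eigenvalue equations become

$$\begin{aligned}
\frac{\tau z}{\omega^*}\mu_jx_j&=(M_j+\tau)(x_{j-1}-x_j)+\tau(x_{j+1}-x_j)-\frac{\mu_j\kappa_jy_j}{1+\epsilon\tau z/\gamma_L},\\
zg_j^*y_j&=(F_{j+1}+\tau)(y_{j+1}-y_j)+\tau(y_{j-1}-y_j)+\mu_j(x_j-y_j),
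\end{aligned} \tag{15}$$

with $x_0=y_0=0$, $x_{N+1}=x_N$ and $y_{N+1}=y_N$. At $\tau=0$ they reduce to

$$M_j(x_j-x_{j-1})=-\mu_j\kappa_jy_j,\qquad(zg_j^*+F_{j+1}+\mu_j)\,y_j=F_{j+1}y_{j+1}+\mu_jx_j. \tag{16}$$

Substitute $z=(1-h)^P\zeta/(g_bD)$. Let $\mathbb D$ be the closed disc in the $\zeta$-plane with center $\ln\rho+\mathrm i\pi$ and radius $\min\{1,\tfrac12\ln\rho\}$. It lies in the open right half-plane.

Call a square homogeneous linear system, with coefficients holomorphic near $\mathbb D$, *critical* if it is nonsingular on the boundary of $\mathbb D$ and singular at some interior point. By Rouché's theorem applied to the determinant, this property survives sufficiently small uniform changes of the coefficients. It is also unaffected by adding or eliminating unknowns that their own equations determine uniquely from the others. We show in four steps that (15) is critical.

*Part 3.a: a pure delay.* Connect the two blocks of Part 1 in a loop. The input of the distal block is the output $x_P$ of the proximal block. The input of the proximal block is $\exp(-\zeta)$ times the output $y_1$ of the distal block.

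This system of $4P$ equations is singular exactly when $1+\rho\exp(-\zeta)=0$. Within $\mathbb D$ this happens only at the center, so the system is critical.

*Part 3.b: choice of $D$.* Consider (16) without the stem and with $\theta$ replaced by $0$, so that $F_j=M_j$. In the delay line $\mu_j=0$ and $M_{j+1}=(1-h)^P$, so

$$x_j=x_{j-1},\qquad y_j=\frac{y_{j+1}}{1+\zeta/D}.$$

Eliminating these unknowns connects the blocks through the factor $(1+\zeta/D)^{-D}$. In the blocks, (16) divided by $M_j$ differs from the equations of Part 1 only by the term $zg_j^*y_j/M_j$, whose coefficient is $O(1/D)$.

As $D\to\infty$, the resulting $4P$ equations converge uniformly on $\mathbb D$ to those of Part 3.a. Fix $D$ so large that the system is critical.

*Part 3.c: choice of $R$.* For all sufficiently small $\theta>0$, the system without the stem remains critical and its fluxes $F_j$, $j\le N$, remain positive. At $\tau=0$, the value of $\theta$ in (14) tends to zero as $R\to\infty$. Fix $R$ so that it falls in this range.

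In the stem $M_j=1$, and (14) gives $F_j>0$. There, (16) yields $x_j=0$ and determines $y_j$ uniquely from $y_{j+1}$, because $\operatorname{Re}z>0$. These $y_j$ appear in no equation beyond the stem. The complete system (16) is therefore critical.

*Part 3.d: choice of $\tau$.* The number of compartments is now fixed. As $\tau\to0$, the coefficients of (15) converge to those of (16), uniformly for $\zeta\in\mathbb D$ and $0<\epsilon\le\bar\epsilon$.

Fix $\tau>0$ so small that $F_1,\dots,F_N>0$ and (15) is critical for every such $\epsilon$. Then $A$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>0$.

**Part 4: no somatic input stabilizes the equilibrium.** We use the fact that symmetry obstructs control from a single node (see Rahmani et al., 2009). The states $X,X'$ of the two dendrites satisfy

$$\dot X=\Phi(X)+v(t),\qquad \dot X'=\Phi(X')+v(t),$$

with the same inflow $v(t)$ from the soma. The field $\Phi$ is continuously differentiable near the equilibrium, where its Jacobian is $A$. For any input $u$, the difference $d=X-X'$ therefore obeys

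$$\dot d=\tilde A(t)\,d,\qquad \tilde A(t)=\int_0^1\partial\Phi(X'+\sigma d)\,d\sigma.$$

Choose $0<\nu<\operatorname{Re}\lambda$ such that $A-\nu I$ has no eigenvalue on the imaginary axis. Solving Lyapunov equations on its stable and unstable subspaces gives a real symmetric matrix $H$, with at least one positive eigenvalue, such that

$$(A-\nu I)^TH+H(A-\nu I)>0.$$

The same inequality holds with $\tilde A(t)$ in place of $A$ while the state stays in a small ball $U$ around the equilibrium. During that time,

$$\frac{d}{dt}\,(d^THd)\ge2\nu\,d^THd.$$

There are initial states arbitrarily close to the equilibrium with $d^THd>0$. From any of them this quantity grows exponentially, so the state must leave $U$. ∎

### Proposition 3

Let $\hat g=(b,a)^T/(a+b)$ and $\mathbf 1=(1,1)^T$. Choose $\hat m$ with $\hat m_1+\hat m_2=1$ and $\tfrac12<\hat m_1<\hat g_1$. Fix $\omega>\underline\omega$, and set

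$$\omega_i^*=\omega_i^g=\omega,\qquad M=\omega(a+b),\qquad m^*=M\hat m,\qquad u^*=\omega M.$$

For large parameters $\alpha$ and $\Lambda$, take

$$L=\Lambda L_0+L_1,\qquad W=\Lambda W_0+W_1,\qquad k=\Lambda^2/M,\qquad \bar g_i=g_i^*-\omega/k,$$

where $L_0=\alpha(\hat m\mathbf 1^T-I)$ and $W_0=\hat g\mathbf 1^T-I$. The transport matrix $L_1$ has the single rate $\omega\hat m_2/\hat m_1$ from compartment 1 to 2. The matrix $W_1$ has the single rate $\omega(\hat m_2-\hat g_2)/\hat g_2$ from 2 to 1.

Substitution shows that (1), (2) and (4) are balanced. We balance (3) by choosing a calcium target above $\psi(c^Tg^*)$ and the corresponding ratio $k_G/\gamma_G$. The set points are positive for large $\Lambda$.

The closed-loop eigenvalues in the open right half-plane are the zeros there of

$$\det\Big[\big((\lambda+\omega)I-L\big)\big((\lambda+\omega)I-W\big)+\frac{\Lambda^2\operatorname{diag}\hat m}{1+\epsilon\lambda/\gamma_L}+\frac{k_G\psi'(c^Tg^*)}{\lambda+\gamma_G}Bc^T\Big].$$

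Let $\epsilon,k_G\to0$. Then put $\lambda=\Lambda z$, divide by $\Lambda^4$, and let $\Lambda\to\infty$. The limit is

$$\chi_\alpha(z)=\det\big[(zI-L_0)(zI-W_0)+\operatorname{diag}\hat m\big].$$

Write $\sigma=\hat m^T\hat g$ and $\Delta=\hat m_1-\hat m_2>0$. In the basis $\hat g$, $(1,-1)^T$,

$$\chi_\alpha(z)=\det\begin{pmatrix}z^2+\sigma&\Delta\\ \alpha(\hat g_1-\hat m_1)z+\hat g_1\hat g_2\Delta&(z+\alpha)(z+1)+1-\sigma\end{pmatrix}.$$

As $\alpha\to\infty$, $\chi_\alpha/\alpha$ tends to the monic cubic

$$(z^2+\sigma)(z+1)-\Delta(\hat g_1-\hat m_1)z.$$

This cubic is positive at $z=-1$, so it has a real root below $-1$. Its roots sum to $-1$, so another root has positive real part.

All three limits are locally uniform in the open right half-plane, and each is a nonzero polynomial. By Rouché's theorem, a zero with positive real part persists if we choose $\alpha$ large, then $\Lambda$ large, and then any sufficiently small $\epsilon$ and $k_G$. ∎

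### Theorem 4

With the sensor $f$, the equilibrium relations and the linearization are those used above, with

$$\ell_i=g_i^*f'(g_i^*),\qquad e_i=\omega_i^*/k=f(g_i^*)-f(\bar g_i).$$

In case (a), $\ell_i=f_1$ for all $i$. Since $E(f_1,f_1)=0$, the proof of Theorem 1 applies with no restriction on the errors.

In case (b), the function $gf'(g)$ is not constant on $J$. It therefore takes two values $0<a<b$, at points $g_a,g_b\in J$. Choose $0<e_0\le E(a,b)$ so small that $f(g_a)-e_0$ and $f(g_b)-e_0$ belong to $f(J)$. For $e<e_0$, the proof of Theorem 2 applies with these concentrations and with $\bar g_j=f^{-1}(f(g_j^*)-e)$. ∎

### Proposition 5

Follow the proof of Theorem 1 up to (11), and put $\xi_i=\delta g_i/s_i=\ell_iy_i$. Multiply the second equation of (10) by $2\overline{\xi_i}$, sum, and take real parts. By (9) with $\eta=s$ and the hypothesis on $W$,

$$0\le-\sum_i\omega_i^gs_i|\xi_i|^2+2\sum_is_im_i^*\ell_i\operatorname{Re}(\overline{x_i}y_i).$$

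Adding $k$ times this inequality to (11) cancels the cross terms. With the Cauchy–Schwarz inequality we obtain

$$ku^*\sum_i\omega_i^gs_i|\xi_i|^2\le|\delta u|^2\le\Gamma^2\Big(\sum_i\frac{c_i^2s_i}{\omega_i^g}\Big)\sum_i\omega_i^gs_i|\xi_i|^2.$$

The gain condition forces $\xi=0$, and the proof ends as for Theorem 1. ∎
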